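# The Worst-Case Spectral Gap of Diffusion-Path Transitions on Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain can move between separated modes by adding Gaussian noise to its state and then denoising it. Chen, Liu and Yang bounded the relaxation time of this transition, for any finite mixture of Poincaré components, by $e^{D^2/4}(1+K)$. Here $D$ is the Wasserstein diameter of the components and $K$ is their Poincaré constant, both in units of the noise. We show that separation and conditioning essentially add, and that the correct exponent is half as large: the relaxation time is at most $\sqrt{1+D^2/4}\,e^{D^2/8}+(1+D^2/4)K$, for every dimension and every mixing distribution. This follows from a decomposition inequality for general data-augmentation chains, which is attained by a three-state example. For Gaussian noise we also determine the worst-case spectral gap up to a factor $1+o(1)$, uniformly as $D+K\to\infty$. The improved bound carries over to a convergence estimate for the Metropolis-adjusted sampler with a learned score.

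## 1 Introduction

Markov chains built from local moves are slow on multimodal targets, because they seldom enter the regions of low probability between the modes. Diffusion paths offer a way around these regions. One runs an Ornstein–Uhlenbeck process from the current state for a time $T$, and then follows its time reversal back to time zero. Chen, Liu and Yang (2026) turn this idea into an exact algorithm, MAD-Path, by Metropolizing a discretized path driven by a learned score. The ideal kernel $P$ behind their algorithm is the proximal sampler of Lee, Shen and Tian (2021) with step size $\eta=e^T-1$.

For a target with Poincaré constant $C_{\mathrm P}$, the relaxation time $1/\mathrm{Gap}(P)$ is at most $1+C_{\mathrm P}/\eta$ (Chen, Chewi, Salim and Wibisono, 2022; Klartag and Ordentlich, 2024). A multimodal target is better described as a mixture whose components $p_c$ each have Poincaré constant at most $C_{\mathrm P}$. Put

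$$
K=\frac{C_{\mathrm P}}{\eta},\qquad D=\frac{1}{\sqrt\eta}\,\sup_{c,c'}W_2(p_c,p_{c'}).
\tag{1}
$$

The main mixing theorem of Chen, Liu and Yang (2026, Theorem 2.5) says that, for finitely many components and arbitrary weights,

$$
\frac1{\mathrm{Gap}(P)}\le e^{D^2/4}\,(1+K).
\tag{2}
$$

The product comes from a decomposition in the tradition of Madras and Randall (2002), which multiplies the gap of a chain on the labels by the smallest gap within a component.

Subsequent work keeps this product. Qin (2026) extends the decomposition to general data-augmentation chains and to weak Poincaré inequalities. For translates of one smooth, strongly log-concave density, Qin also improves the label factor by using smoothness and the connectivity of the locations. Oberdörster (2026) converts gap estimates such as (2) into mixing times without a warm start, and proves complementary local mixing bounds for the ideal and the adjusted chain.

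Two earlier results suggest that (2) can be improved. For general reversible chains, the product of the two gaps can be replaced by their minimum when the components admit a coupling that is dominated pointwise by the transitions of the chain (Jerrum, Son, Tetali and Vigoda, 2004; Hermon and Salez, 2023). A Wasserstein bound, however, controls a coupling only on average. Also, Ordentlich and Polyanskiy (2020) prove that the worst contraction coefficient of a channel is approached by two-point inputs. This settles the case $K=0$, where the components are point masses, but leaves open how $D$ and $K$ interact.

We determine this interaction under the hypotheses of (2), without the restriction to finitely many components. The paper is organized around four results.

- Section 2.2 gives a decomposition theorem for any data-augmentation chain. If the components have relaxation times at most $1+K$ and mutual transport costs at most $\Lambda$, then a relaxation time $\tau>1$ of the mixture must satisfy
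$$
\frac{\Lambda}{\log\tau}+\frac{K}{\tau-1}\ge1 .
$$
Equality is possible for every $\Lambda>0$ and $K\ge0$.

- Section 2.3 applies this to the diffusion path. The resulting bound is strictly smaller than (2) whenever $D>0$. It halves the exponent and removes the exponential factor from the term containing $K$.

- Section 3 finds the asymptotic value of the smallest gap compatible with given $D$ and $K$, including the leading constant. In particular, the main bound of Section 2.3 is optimal up to a universal factor for all $D$ and $K$.

- Section 4 transfers the bound to MAD-Path. Section 5 lists what remains open.

## 2 Spectral gap of the ideal transition on a mixture

### 2.1 Data augmentation and the diffusion path

Let $Q$ be a Markov kernel between standard Borel spaces. Given a target $\mu$, draw $X\sim\mu$ and $Y\sim Q(X,\cdot)$. The data-augmentation chain samples $Y$ given $X$, and then a new $X$ given $Y$. Write $\tau(\mu)\in[1,\infty]$ for the reciprocal of its spectral gap, with $\tau=1$ for a point mass.

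The gap equals one minus the squared maximal correlation of $X$ and $Y$ (Liu, Wong and Kong, 1994; Chen, Liu and Yang, 2026, Lemma 2.2). For a bounded measurable function $g$, set

$$
f(x)=\mathbb E[g(Y)\mid X=x],\qquad v(x)=\operatorname{Var}(g(Y)\mid X=x).
$$

The squared maximal correlation is the supremum of $\operatorname{Var}_\mu f/\operatorname{Var}g(Y)$, and $\operatorname{Var}g(Y)=\operatorname{Var}_\mu f+\mu(v)$. Hence $\tau(\mu)$ is the smallest constant $\tau\ge1$ such that

$$
\operatorname{Var}_\mu f\le(\tau-1)\,\mu(v)\qquad\text{for all bounded }g.
\tag{3}
$$

This form suits mixtures because $f$ and $v$ do not depend on $\mu$.

On the diffusion path, $X_T\mid X_0\sim\mathcal N(e^{-T/2}X_0,(1-e^{-T})I_d)$. Dividing $X_0$ by $\sqrt\eta$ and $X_T$ by $\sqrt{1-e^{-T}}$ leaves the gap unchanged and gives $Q(x,\cdot)=\mathcal N(x,I_d)$. We use these units for Gaussian noise throughout. The components then have $W_2$-diameter $D$ and satisfy

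$$
\operatorname{Var}_{p_c}F\le K\,p_c(\|\nabla F\|^2)\qquad\text{for all smooth }F.
\tag{4}
$$

### 2.2 An optimal decomposition inequality

Call a measurable function $\ell(x,x')\in[0,\infty]$ an *admissible cost* for $Q$ if

$$
\tau\big(\theta\delta_x+(1-\theta)\delta_{x'}\big)\le e^{\ell(x,x')}\qquad\text{for all }x,x'\text{ and }\theta\in[0,1].
$$

For $\Lambda,K\ge0$, not both zero, let $\bar\tau(\Lambda,K)$ be the unique root $t>1$ of

$$
\frac{\Lambda}{\log t}+\frac{K}{t-1}=1,
\tag{5}
$$

and let $\bar\tau(0,0)=1$. This function is nondecreasing in both arguments, with $\bar\tau(\Lambda,0)=e^\Lambda$ and $\bar\tau(0,K)=1+K$.

**Theorem 2.1 (Decomposition by transport).** *Let $\ell$ be admissible for $Q$, and let $p=\int p_c\,w(\mathrm dc)$ for an arbitrary mixing distribution $w$. Suppose that $\tau(p_c)\le1+K$ for every $c$, and that every pair $p_c,p_{c'}$ has a coupling $(X,X')$ with $\mathbb E\,\ell(X,X')\le\Lambda$. Then*

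$$
\tau(p)\le\bar\tau(\Lambda,K)\le e^\Lambda+(1+\Lambda)K .
$$

*For every $\Lambda>0$ and $K\ge0$, the first inequality is an equality for some mixture of two distributions on three points.*

Appendix A.1 contains the proof. We first reduce to two components, following the two-point principle of Ordentlich and Polyanskiy (2020). We then apply (3) to each coupled pair of points. The new step is to average these pointwise inequalities through the concavity of the logarithmic mean, which is why a bound on the expected cost suffices.

### 2.3 Mixtures of Poincaré components

For $\xi\sim\mathcal N(0,1)$ and $r\ge0$, define

$$
\lambda(r)=\frac{r^2}{8}-\log\mathbb E\operatorname{sech}(r\xi/2).
$$

The number $e^{-\lambda(r)}$ is the familiar minimum mean-square error for estimating a uniform sign $\sigma$ from $\sigma r/2+\xi$.

**Lemma 2.2 (The Gaussian cost).** *Let $Q(x,\cdot)=\mathcal N(x,I_d)$.*

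*(a) The cost $\lambda(\|x-x'\|)$ is admissible, and $\tau(\frac12\delta_x+\frac12\delta_{x'})=e^{\lambda(\|x-x'\|)}$.*

*(b) The function $s\mapsto\lambda(\sqrt s)$ is concave, and $r\mapsto\lambda(r)-r^2/8$ is nondecreasing.*

*(c) We have $r^2/8\le\lambda(r)\le r^2/8+\frac12\log(1+r^2/4)\le r^2/4$. Moreover, $e^{\lambda(r)}\sim re^{r^2/8}/\sqrt{2\pi}$ as $r\to\infty$.*

**Theorem 2.3 (Relaxation time for a mixture of Poincaré distributions).** *Let $p=\int p_c\,w(\mathrm dc)$ on $\mathbb R^d$, where every $p_c$ has Poincaré constant at most $C_{\mathrm P}$. With $K$ and $D<\infty$ as in (1),*

$$
\frac1{\mathrm{Gap}(P)}\le\bar\tau(\lambda(D),K)\le\sqrt{1+\frac{D^2}{4}}\;e^{D^2/8}+\Big(1+\frac{D^2}{4}\Big)K .
\tag{6}
$$

*If one assumes only that $D_1=\eta^{-1/2}\sup_{c,c'}W_1(p_c,p_{c'})$ is finite, then*

$$
\frac1{\mathrm{Gap}(P)}\le e^{D_1^2/4}+2\Big(1+\frac{D_1^2}{4}\Big)K .
\tag{7}
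$$

The lemma and the theorem are proved in Appendices A.2 and A.3. Neither bound depends on the dimension, the weights or the number of components. For $D>0$ and $\Lambda=\lambda(D)$,

$$
\bar\tau(\Lambda,K)\le e^\Lambda+(1+\Lambda)K\le e^\Lambda(1+K)<e^{D^2/4}(1+K),
$$

so the improvement over (2) is strict. Since $P$ is reversible and positive semidefinite, each transition contracts the $\chi^2$-divergence from $p$ by a factor of at most $(1-1/\bar\tau)^2$.

## 3 The worst-case spectral gap

Let $G(D,K)$ be the infimum of $\mathrm{Gap}(P)$ over all dimensions and all mixtures whose components satisfy (4) and have $W_2$-diameter at most $D$. Thus $G$ is the best lower bound that can be deduced from these two parameters. In this section $\Lambda=\lambda(D)$ and

$$
\gamma(D,K)=\inf_{\Lambda'>\Lambda}\left\{\frac{1-\Lambda/\Lambda'}{1+K}+e^{-\Lambda'}\right\}.
\tag{8}
$$

**Theorem 3.1 (Exact asymptotics of the worst case).**

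*(a) $G(D,0)=e^{-\Lambda}$ and $G(0,K)=1/(1+K)$.*

*(b) Uniformly as $D+K\to\infty$,*
$$
G(D,K)=(1+o(1))\,\gamma(D,K).
$$
*Equal-weight mixtures of two components in $\mathbb R^2$ achieve this asymptotic value.*

*(c) There is a universal constant $C$ such that, for all $D,K\ge0$,*
$$
1\le G(D,K)\,\bar\tau(\Lambda,K)\le C .
$$
*The upper limit of this product as $D+K\to\infty$ is at most $2$.*

The proof is in Appendix B.1. Formula (8) describes the slowest targets. Two components share a fraction of their mass close to $1-\Lambda/\Lambda'$. Shared mass costs nothing to transport, so the remaining mass can be placed behind a higher barrier $\Lambda'$. The chain then changes mode either by diffusing through the shared mass or by jumping the barrier. The two terms in (8) are the rates of these routes, and the theorem shows that no mixture is asymptotically slower.

**Corollary 3.2 (Three regimes).**

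*(a) If $D\to\infty$ and $1+K\le e^\Lambda/\Lambda$, then $G\sim\sqrt{2\pi}\,D^{-1}e^{-D^2/8}$.*

*(b) If $K\to\infty$ and $D^2/(8\log K)\to\rho\in[0,1)$, then $G\sim(1-\rho)/K$.*

*(c) If $K=e^\Lambda\to\infty$, then $G\sim\log\log K/(K\log K)$.*

The calculation is in Appendix B.2. In regime (a), even exponentially poor conditioning has no first-order effect on the worst case. In regime (b), separation costs only the factor $1/(1-\rho)$, whereas (2) charges $K^{2\rho+o(1)}$. In regime (c), the worst relaxation time is $K^{1+o(1)}$ and (2) gives $K^{3+o(1)}$. This last regime also rules out any bound of the form $C(e^\Lambda+K)$, so the factor $1+\Lambda$ in Theorem 2.1 cannot be replaced by a constant, even for Gaussian noise.

**Remark 3.1 (Smooth targets).** Our extremal examples are singular, but for $K>0$ the value of $G$ is unchanged if the components must have smooth positive densities. Replace $X$ by $\sqrt{1-\varepsilon}\,X+\sqrt{\varepsilon K}\,Z$, with $Z$ an independent standard Gaussian vector. This does not increase the diameter. It preserves (4), because Poincaré constants are subadditive under convolution. Since $f$ and $v$ are bounded and continuous, (3) shows that the lower limit of the relaxation time as $\varepsilon\to0$ is at least its original value.

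## 4 Metropolis adjustment with a learned score

Let $p$ have a positive density. MAD-Path with $N$ Euler steps of size $h\in(0,2)$ generates a forward path $\mathbf x=(x_0,\dots,x_N)$ by

$$
x_{k+1}=(1-h/2)x_k+\sqrt h\,Z_k,
$$

with independent standard Gaussian vectors $Z_k$. It then generates a path $\mathbf y$ backward from $y_N=x_N$, using nondegenerate Gaussian kernels built from a learned score.

Let $\mathsf P$ and $\mathsf Q$ be the laws of $\mathbf x$ and $\mathbf y$ when $x_0\sim p$, and put $W=\mathrm d\mathsf P/\mathrm d\mathsf Q$. The algorithm moves to $y_0$ with probability $1\wedge W(\mathbf y)/W(\mathbf x)$. Its kernel $\widehat P$ is reversible with respect to $p$ (Chen, Liu and Yang, 2026, Theorem 3.1). After rescaling, the map from $x_0$ to $x_N$ adds Gaussian noise of variance

$$
\eta_h=h\sum_{k=1}^N(1-h/2)^{-2k}.
$$

**Corollary 4.1 (Convergence of MAD-Path).** *Let $p$ be a mixture as in Theorem 2.3, and let $\bar\tau=\bar\tau(\lambda(D),K)$ be computed with $\eta=\eta_h$. If $\mathrm d\mu/\mathrm dp\le m$, then for all $s>1$ and $n\ge0$,*

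$$
\chi^2(\mu\widehat P^n\,\|\,p)\le m\,e^{-n/(s\bar\tau)}+m^2\bar\tau\,\mathsf P(W>s),
\qquad
\mathsf P(W>s)\le\frac{\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)}{\log s-1+1/s}.
$$

Appendix C gives the proof. It is a weak Poincaré comparison in the sense of Andrieu, Lee, Power and Wang (2022), a route proposed by Chen, Liu and Yang. The new input is the value of $\bar\tau$.

The stationary mean of the negative log Metropolis ratio is $\mathrm{KL}(\mathsf P\|\mathsf Q)+\mathrm{KL}(\mathsf Q\|\mathsf P)$. Under their regularity assumptions, Chen, Liu and Yang (2026, Section 4.2) show that this mean equals their integrated squared score error $\mathcal E_{\rm score}$ plus $O(h)$. Taking $s=e$, the adjusted chain therefore converges on the time scale $e\bar\tau$ down to an error of $e\,m^2\bar\tau(\mathcal E_{\rm score}+O(h))$. Larger values of $s$ give any desired accuracy, at a slower rate.

## 5 Discussion

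Theorems 2.3 and 3.1 determine what the Poincaré constant and the Wasserstein diameter of the components imply about the gap of the ideal kernel. The answer is correct up to a universal factor for all parameter values, and up to $1+o(1)$ when the worst-case gap is small. The exact value of $G(D,K)$ for fixed positive $D$ and $K$ remains open.

These are worst-case results. Further structure, such as the smoothness and connectivity used by Qin (2026), can give better bounds for particular targets, and it would be useful to combine it with the additive form of (6). Corollary 4.1 does not assert a spectral gap for MAD-Path itself. Finding natural conditions on a learned score that guarantee one is a further problem.

## Appendix A. Proofs for Section 2

### A.1 Proof of Theorem 2.1

**The bound $\tau(p)\le\bar\tau$.** By Lemma A.1 below, we may assume that $p=\theta p_0+(1-\theta)p_1$. Fix a bounded $g$ with $\operatorname{Var}_pf>0$, and normalize it so that $p(f)=0$ and $p(f^2)=1$. Let $(X,X')$ be the given coupling of $p_0$ and $p_1$, and set

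$$
H=\sqrt{\theta(1-\theta)}\,\big(f(X)-f(X')\big),\qquad
U=\theta v(X)+(1-\theta)v(X'),\qquad
L=\ell(X,X').
$$

Then $\mathbb EU=p(v)$. The inequality $\theta(1-\theta)(a-b)^2\le\theta a^2+(1-\theta)b^2$ gives $\mathbb EH^2\le1$. Admissibility and (3), applied to the two-point measure on $X$ and $X'$, give

$$
H^2\le(e^L-1)\,U\qquad\text{almost surely}.
$$

By the law of total variance,

$$
1=\theta\operatorname{Var}_{p_0}f+(1-\theta)\operatorname{Var}_{p_1}f+(\mathbb EH)^2 .
\tag{9}
$$

By (3), the first two terms sum to at most $Kp(v)$. Lemma A.2 below bounds the third, so

$$
1\le Kp(v)+\frac{\Lambda}{\log(1+1/p(v))},
$$

where the last term is zero if $p(v)=0$. Thus $p(v)>0$, and $t=1+1/p(v)$ satisfies $1\le K/(t-1)+\Lambda/\log t$. The right side decreases in $t$, so $t\le\bar\tau$. This is (3) with constant $\bar\tau$.

**The explicit bound.** The case $\Lambda=0$ is an identity. For $\Lambda>0$, let

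$$
F(t)=t-1-\Lambda\,\frac{t-1}{\log t}.
$$

This function is convex on $(1,\infty)$, because $(t-1)/\log t=\int_0^1t^a\,\mathrm da$ is concave. Moreover,

$$
F(e^\Lambda)=0,\qquad F'(e^\Lambda)=\frac{1-e^{-\Lambda}}{\Lambda}\ge\frac1{1+\Lambda},\qquad F(\bar\tau)=K .
$$

Since $\bar\tau\ge e^\Lambda$, the tangent line at $e^\Lambda$ gives $K\ge(\bar\tau-e^\Lambda)/(1+\Lambda)$.

**The case of equality.** Let $t=\bar\tau(\Lambda,K)$ and $\beta=K/(t-1)$. By (5), $1-\beta=\Lambda/\log t>0$. On $\{-1,0,1\}$, take

$$
Q(x,\cdot)=(1-1/t)\,\delta_x+(1/t)\,\delta_0,\qquad p_\pm=\beta\delta_0+(1-\beta)\delta_{\pm1}.
$$

We may assume that $g(0)=0$, and then $f=(1-1/t)g$ and $v=f^2/(t-1)$. By (3), $\tau(\mu)\le t$ for every $\mu$. Hence $\ell(x,x')=\mathbf 1\{x\ne x'\}\log t$ is admissible.

Coupling the atoms at zero with each other gives the cost $(1-\beta)\log t=\Lambda$. Also, $\operatorname{Var}_{p_\pm}f=\beta\,p_\pm(f^2)=Kp_\pm(v)$, so $\tau(p_\pm)\le1+K$. Finally, for $p=\frac12(p_++p_-)$ and $g(x)=x$, we have $\operatorname{Var}_pf=p(f^2)=(t-1)p(v)>0$. Hence $\tau(p)=t$. ∎

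**Lemma A.1 (Two components suffice).** *For any $Q$ and any mixture $p=\int p_c\,w(\mathrm dc)$,*

$$
\tau(p)\le\sup_{c,c'}\ \sup_{\theta\in[0,1]}\tau\big(\theta p_c+(1-\theta)p_{c'}\big).
$$

*Proof.* Denote the right side by $1+S$, and assume that it is finite. Take a bounded $g$ with $p(f)=0$. Put $m_c=p_c(f)$ and $a=\int(m_c)_+\,w(\mathrm dc)=\int(m_c)_-\,w(\mathrm dc)$. If $a=0$, then

$$
p(f^2)=\int\operatorname{Var}_{p_c}f\;w(\mathrm dc)\le Sp(v).
$$

If $a>0$, we use the classical decomposition of a centered law into centered two-point laws, known from Skorokhod embedding. On the set of pairs with $m_c>0\ge m_{c'}$, define

$$
\pi(\mathrm dc,\mathrm dc')=\frac{m_c-m_{c'}}{a}\,w(\mathrm dc)\,w(\mathrm dc'),\qquad
\mu_{c,c'}=\frac{-m_{c'}\,p_c+m_c\,p_{c'}}{m_c-m_{c'}} .
$$

Each $\mu_{c,c'}$ is a two-component mixture with $\mu_{c,c'}(f)=0$, and

$$
\int\mu_{c,c'}\,\mathrm d\pi=\int_{\{m_c>0\}}p_c\,w(\mathrm dc)+\int_{\{m_{c'}\le0\}}p_{c'}\,w(\mathrm dc')=p .
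$$

Therefore $p(f^2)=\int\operatorname{Var}_{\mu_{c,c'}}f\,\mathrm d\pi\le S\int\mu_{c,c'}(v)\,\mathrm d\pi=Sp(v)$. ∎

**Lemma A.2 (Averaging by the logarithmic mean).** *Let $H$ and $U,L\ge0$ be finite random variables with $H^2\le(e^L-1)U$ and $\mathbb EH^2\le1$. Put $B=\mathbb EU<\infty$ and $J=1/\log(1+1/B)$, with $J=0$ if $B=0$. Then*

$$
(\mathbb E|H|)^2\le J\,\mathbb EL
\qquad\text{and}\qquad
(\mathbb E|H|)^2\le\sqrt J\;\mathbb E\sqrt L,
$$

*whenever the expectation on the right is finite.*

*Proof.* For $u,s\ge0$, let

$$
\Psi(u,s)=\int_0^1u^{1-a}(u+s)^a\,\mathrm da .
$$

Each integrand is a weighted geometric mean of two linear functions. Hence $\Psi$ is jointly concave, and it is nondecreasing in both arguments. We have $\Psi(0,s)=0$, and $\Psi(u,s)=s/\log(1+s/u)$ for $u,s>0$.

Put $V=\Psi(U,H^2)$. Jensen's inequality gives $\mathbb EV\le\Psi(B,1)=J$. If $H\ne0$, then $U>0$ and $L\ge\log(1+H^2/U)=H^2/V$. So $H^2\le LV$ in all cases, and Cauchy–Schwarz gives the first claim.

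The same pointwise bound can be written as $H^2\le\sqrt L\cdot|H|\sqrt V$. Two applications of Cauchy–Schwarz then give

$$
(\mathbb E|H|)^2\le\mathbb E\sqrt L\cdot\mathbb E\big[|H|\sqrt V\big]\le\sqrt J\;\mathbb E\sqrt L .\qquad ∎
$$

### A.2 Proof of Lemma 2.2

(a) Assume that $r=\|x-x'\|>0$ and $0<\theta<1$, the other cases being trivial. Let $q,q'$ be the densities of $\mathcal N(x,I_d)$ and $\mathcal N(x',I_d)$. Every function on two points is an affine function of one indicator, so the gap equals

$$
k_\theta=\frac{\mathbb E\operatorname{Var}(\mathbf 1\{X=x\}\mid Y)}{\theta(1-\theta)}
=\int\frac{q\,q'}{\theta q+(1-\theta)q'} .
\tag{10}
$$

This is convex in $\theta$, and $k_\theta=k_{1-\theta}$ by reflection. Hence $k_\theta\ge k_{1/2}$.

Place the two points at $\pm(r/2)e_1$, and let $\varphi$ be the standard Gaussian density. Then $qq'=\varphi^2e^{-r^2/4}$ and $(q+q')/2=\varphi\,e^{-r^2/8}\cosh(ry_1/2)$. Thus $k_{1/2}=e^{-\lambda(r)}$.

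(b) The function $s\mapsto\log\cosh\sqrt s$ is concave, since its derivative $\tanh(\sqrt s)/(2\sqrt s)$ decreases. So $s\mapsto\operatorname{sech}(\sqrt s\,\xi/2)$ is log-convex for every $\xi$. By Hölder's inequality, its expectation is log-convex too. The second claim holds because $\operatorname{sech}$ is even and decreases on $[0,\infty)$.

(c) Take expectations in $e^{-r^2\xi^2/8}\le\operatorname{sech}(r\xi/2)\le1$. The left side has mean $(1+r^2/4)^{-1/2}$, which gives the inequalities. Finally, by dominated convergence,

$$
r\,\mathbb E\operatorname{sech}(r\xi/2)=\frac1{\sqrt{2\pi}}\int e^{-u^2/(2r^2)}\operatorname{sech}(u/2)\,\mathrm du\longrightarrow\sqrt{2\pi}.\qquad ∎
$$

### A.3 Proof of Theorem 2.3

For bounded $g$ and $Z\sim\mathcal N(0,I_d)$, the function $f(x)=\mathbb Eg(x+Z)$ is smooth, with $\nabla f(x)=\mathbb E[Z\,g(x+Z)]$. The variables $1,Z_1,\dots,Z_d$ are orthonormal, so

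$$
v_\perp(x):=v(x)-\|\nabla f(x)\|^2=\mathbb E\big[(g(x+Z)-f(x)-\nabla f(x)\cdot Z)^2\big]\ge0 .
\tag{11}
$$

With (4), this gives $\tau(p_c)\le1+K$, as in Chen, Liu and Yang (2026, Theorem 2.3).

Under a $W_2$-optimal coupling of two components, Lemma 2.2(b) and Jensen's inequality give $\mathbb E\lambda(\|X-X'\|)\le\lambda(D)$. Now (6) follows from Theorem 2.1 and Lemma 2.2(a) and (c).

For (7), repeat the first part of Appendix A.1 with a $W_1$-optimal coupling. Lemma 2.2(c) gives $\mathbb E\sqrt L\le D_1/2$. By (9) and the second bound of Lemma A.2, we have $p(v)>0$, and $t=1+1/p(v)$ satisfies

$$
1\le\frac K{t-1}+\sqrt{\frac{D_1^2/4}{\log t}}\le\frac K{t-1}+\frac12+\frac12\cdot\frac{D_1^2/4}{\log t}.
$$

Hence $t\le\bar\tau(D_1^2/4,2K)$, and the explicit bound of Theorem 2.1 gives (7). ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

Two equally weighted point masses at distance $D$ have gap $e^{-\Lambda}$, by Lemma 2.2(a). For $K>0$, the target $\mathcal N(0,KI_2)$ has gap at most $1/(1+K)$, because the squared correlation of $X_1$ and $Y_1$ is $K/(1+K)$. Thus

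$$
G\le\min\{e^{-\Lambda},\,1/(1+K)\}.
\tag{12}
$$

Together with Theorem 2.3, this proves (a).

In (b) we may assume that $D>0$, since $\gamma(0,K)=1/(1+K)$. By continuity, the value $\Lambda'=\Lambda$ may then be included in (8). Taking this value, or letting $\Lambda'\to\infty$, shows that $\gamma$ also satisfies the bound (12). It is positive, because the expression in (8) is positive and continuous with a positive limit at infinity. Put

$$
M=\log(1/\gamma).
$$

Then $M\to\infty$ as $D+K\to\infty$, and $D^2/8\le\Lambda\le M$. Every $o(1)$ below is bounded by a function of $M$ alone that tends to zero.

**Lower bound on the gap.** By Lemma A.1, it suffices to consider $p=\theta p_0+(1-\theta)p_1$. Normalize $g$ so that $p(f)=0$ and $p(f^2)=1$, and put

$$
A=p(\|\nabla f\|^2),\qquad B=p(v_\perp).
$$

We will show that $p(v)=A+B\ge(1-o(1))\gamma$. By (3), this gives $\tau(p)\le1+(1+o(1))/\gamma$, and hence $G\ge(1-o(1))\gamma$.

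Let $(X,X')$ be a $W_2$-optimal coupling of $p_0$ and $p_1$. Put $R=\|X-X'\|$ and $L=\lambda(R)$, so that $\mathbb ER^2\le D^2$ and $\mathbb EL\le\Lambda$. Define $H$ as in Appendix A.1, and let

$$
U_\perp=\theta v_\perp(X)+(1-\theta)v_\perp(X'),\qquad
U_\nabla=\theta\|\nabla f(X)\|^2+(1-\theta)\|\nabla f(X')\|^2 .
$$

By Lemma B.1 below, $\widetilde H=(|H|-R\sqrt{U_\nabla})_+$ satisfies $\widetilde H^2\le(e^L-1)U_\perp$. Also $\mathbb E\widetilde H^2\le\mathbb EH^2\le1$, so Lemma A.2 applies to $\widetilde H$. Cauchy–Schwarz gives $\mathbb E[R\sqrt{U_\nabla}]\le D\sqrt A$. Finally, (9) and (4) give $(\mathbb EH)^2\ge1-KA$. Altogether,

$$
\sqrt{(1-KA)_+}\le\sqrt{\frac{\Lambda}{\log(1+1/B)}}+D\sqrt A .
\tag{13}
$$

Put $\beta=KA$. If $A\ge\gamma$, there is nothing to prove. If $\beta\ge1-\gamma^{1/4}$, then $A\ge\beta/(1+K)\ge(1-\gamma^{1/4})\gamma$, which also suffices. In the remaining case, set

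$$
\varepsilon=\frac{D\sqrt A}{\sqrt{1-\beta}}\le\sqrt{8M}\,\gamma^{3/8},\qquad
\Lambda'=\frac{\Lambda}{1-\beta}\le M\gamma^{-1/4}.
$$

Both $\varepsilon$ and $\varepsilon\Lambda'$ are $o(1)$. For large $M$, (13) implies that $B>0$ and

$$
\log(1+1/B)\le\frac{\Lambda'}{(1-\varepsilon)^2}=\Lambda'+o(1).
$$

Thus $B\ge(1-o(1))e^{-\Lambda'}$. Since $A\ge\beta/(1+K)$ and $\beta=1-\Lambda/\Lambda'$, definition (8) yields $A+B\ge(1-o(1))\gamma$.

**Upper bound on the gap: choice of parameters.** Choose $\Lambda'>\Lambda$ such that $\beta=1-\Lambda/\Lambda'$ satisfies

$$
\frac{\beta}{1+K}+e^{-\Lambda'}\le(1+\gamma)\gamma .
\tag{14}
$$

If $1-\beta\le M^{-1/2}$ or $\Lambda'-\Lambda\le1/M$, then (12) and (14) already give $G\le(1+o(1))\gamma$. Assume that neither holds. Using $\Lambda\le M$ and (14), we obtain

$$
M-\log2\le\Lambda'\le M^{3/2},\qquad\beta\ge M^{-5/2},\qquad1+K\ge\tfrac12M^{-5/2}e^M .
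$$

Define $r>D$ by $\lambda(r)=\Lambda'$, and put $b=1-D^2/r^2$. Lemma 2.2 gives three estimates.

- Concavity and $\lambda(0)=0$ give $\Lambda/D^2\ge\Lambda'/r^2$, so $b\ge\beta$.
- Monotonicity of $\lambda(r)-r^2/8$ gives $b\le8(\Lambda'-\Lambda)/r^2=8\beta\Lambda'/r^2=(1+o(1))\beta$.
- The bounds $D^2\ge4\Lambda$ and $r^2\le8\Lambda'$ give $1-b\ge(1-\beta)/2$.

Set

$$
\varepsilon=\frac{b(1-b)}{M},\qquad n=\sqrt{\frac K{M+1}} .
$$

For large $M$, these estimates imply

$$
\varepsilon\ge\tfrac12M^{-4},\qquad n\ge e^{M/3},\qquad r\le3M^{3/4}.
\tag{15}
$$

**The components.** Let $S$ have law $b\,\delta_0+\varepsilon\,\mathrm{Unif}[0,n]+(1-b-\varepsilon)\,\delta_n$. Define two unit-speed curves in $\mathbb R^2$ by

$$
\Gamma_\pm(s)=
\begin{cases}
(0,\pm s),&0\le s\le r/2,\\
(s-r/2,\pm r/2),&r/2\le s\le n .
\end{cases}
$$

Let $p_\pm$ be the law of $\Gamma_\pm(S)$, and let $p=\frac12(p_++p_-)$. Using the same $S$ for both components gives $W_2^2(p_+,p_-)\le(1-b)r^2=D^2$.

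To verify (4), take a smooth $F$, put $u=F\circ\Gamma_\pm$, and let $S'$ be an independent copy of $S$. Then

$$
\tfrac12\,\mathbb P(S\ne S')=\tfrac12\big(1-b^2-(1-b-\varepsilon)^2\big)\le b(1-b)+\varepsilon=(M+1)\varepsilon,
$$

and

$$
(\max u-\min u)^2\le n\int_0^nu'(s)^2\,\mathrm ds\le\frac{n^2}{\varepsilon}\,p_\pm(\|\nabla F\|^2).
$$

The variance $\operatorname{Var}_{p_\pm}F=\frac12\mathbb E(u(S)-u(S'))^2$ is at most the product of these two bounds. Since $(M+1)n^2=K$, this proves (4).

**The test function.** Let $\psi$ equal $0$ on $(-\infty,\sqrt n]$, equal $1$ on $[n-r/2-\sqrt n,\infty)$, and be affine in between. By (15), its Lipschitz constant is $(1+o(1))/n$. Define

$$
\omega(y)=\frac{\tanh(ry/2)}{1-e^{-\Lambda'}},\qquad g(y_1,y_2)=\psi(y_1)\,\omega(y_2).
$$

If $Y=\sigma r/2+\xi$ with $\sigma$ a uniform sign, then $\tanh(rY/2)=\mathbb E[\sigma\mid Y]$. By (10), both $\mathbb E[\sigma\tanh(rY/2)]$ and $\mathbb E\tanh^2(rY/2)$ equal $1-e^{-\Lambda'}$. By symmetry,

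$$
\mathbb E\,\omega(\pm r/2+\xi)=\pm1,\qquad\operatorname{Var}\omega(\pm r/2+\xi)=\frac1{e^{\Lambda'}-1}.
$$

Also $|\omega|\le2$ for large $M$.

On the vertical segments, $v\le4\,\mathbb P(\xi>\sqrt n)\le4e^{-n/2}$. On the horizontal segments, which carry mass at most $1-b$, independence of the two noise coordinates gives

$$
v(x_1,\pm r/2)\le\operatorname{Var}\psi(x_1+\xi)+\frac1{e^{\Lambda'}-1}.
$$

The variance on the right is at most $(1+o(1))/n^2$ everywhere. At the far endpoints $\Gamma_\pm(n)$ it is at most $e^{-n/2}$. By (15), $e^{-n/2}=o(\varepsilon/n^2)$. Hence

$$
p(v)\le(1+o(1))\frac{\varepsilon}{n^2}+\frac{1-b}{e^{\Lambda'}-1}
=(1+o(1))(1-b)\Big(\frac bK+e^{-\Lambda'}\Big).
$$

By symmetry, $p(f)=0$. At the far endpoints, $|f|\ge1-e^{-n/2}$. Therefore

$$
\operatorname{Var}_pf\ge(1-b-\varepsilon)(1-e^{-n/2})^2=(1-o(1))(1-b).
$$

Now use (3), the estimate $b\le(1+o(1))\beta$, the fact that $K\to\infty$, and (14):

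$$
\mathrm{Gap}(P)\le\frac{p(v)}{\operatorname{Var}_pf}\le(1+o(1))\Big(\frac{\beta}{1+K}+e^{-\Lambda'}\Big)\le(1+o(1))\gamma .
$$

This completes (b).

**Comparison with $\bar\tau$.** The lower bound in (c) is Theorem 2.3. For $(D,K)\ne(0,0)$, take $\Lambda'=\log\bar\tau$ in (8). By (5) and $\bar\tau\ge1+K$,

$$
\gamma\le\frac{K}{(1+K)(\bar\tau-1)}+\frac1{\bar\tau}\le\frac2{\bar\tau}.
$$

Part (b) now gives $\limsup G\bar\tau\le2$. On any bounded set of pairs $(D,K)$, we have $G\le1$, and $\bar\tau$ is bounded by (6). This proves (c). ∎

**Lemma B.1 (Two-point inequality with the linear part removed).** *Let $Q(x,\cdot)=\mathcal N(x,I_d)$, let $g$ be bounded, and let $\theta_0,\theta_1\ge0$ sum to one. For $x_0,x_1\in\mathbb R^d$ at distance $r$,*

$$
\sqrt{\theta_0\theta_1}\,|f(x_0)-f(x_1)|\le
\Big((e^{\lambda(r)}-1)\sum_{i=0}^1\theta_iv_\perp(x_i)\Big)^{1/2}
+r\Big(\sum_{i=0}^1\theta_i\|\nabla f(x_i)\|^2\Big)^{1/2}.
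$$

*Proof.* We may assume that $\theta_0\theta_1>0$ and $r>0$. Let $q_i$ be the density of $\mathcal N(x_i,I_d)$, and define the probability density

$$
\nu=\frac1k\Big(\frac{\theta_1}{q_0}+\frac{\theta_0}{q_1}\Big)^{-1}.
$$

The normalizing constant $k$ is the integral in (10), so $k\ge e^{-\lambda(r)}$.

The density $\nu$ has Gaussian tails, and $-\nabla\log\nu(y)=y-a(y)x_0-(1-a(y))x_1$ for some $a(y)\in(0,1)$. Since $\int\nabla\nu=0$, the mean $\bar y$ of $\nu$ lies on the segment between $x_0$ and $x_1$. In particular, $\|\bar y-x_i\|\le r$.

Put $g_i(y)=g(y)-f(x_i)-\nabla f(x_i)\cdot(y-x_i)$. By (11), $g_i$ has mean zero and variance $v_\perp(x_i)$ under $q_i$. With $\chi_i=\int\nu^2/q_i-1$, Cauchy–Schwarz gives

$$
|\nu(g_i)|=\Big|\int g_i\,(\nu/q_i-1)\,q_i\Big|\le\sqrt{v_\perp(x_i)\,\chi_i}.
$$

Since $\nu(g)=f(x_i)+\nabla f(x_i)\cdot(\bar y-x_i)+\nu(g_i)$ for both values of $i$,

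$$
|f(x_0)-f(x_1)|\le\sum_i\sqrt{v_\perp(x_i)\,\chi_i}+r\sum_i\|\nabla f(x_i)\| .
$$

Multiply by $\sqrt{\theta_0\theta_1}$ and apply Cauchy–Schwarz to each sum. The claim follows from $\theta_1+\theta_0=1$ and

$$
\theta_1\chi_0+\theta_0\chi_1=\int\nu^2\Big(\frac{\theta_1}{q_0}+\frac{\theta_0}{q_1}\Big)-1=\frac1k-1\le e^{\lambda(r)}-1.\qquad ∎
$$

### B.2 Proof of Corollary 3.2

By Theorem 3.1(b), it suffices to evaluate $\gamma$. Write $\Lambda'=\Lambda+x$.

(a) For $\Lambda\ge2$, the expression in (8) is at least

$$
e^{-\Lambda}\Big(\frac{\Lambda x}{\Lambda+x}+e^{-x}\Big)\ge e^{-\Lambda}\Big(\frac{2x}{2+x}+e^{-x}\Big)\ge e^{-\Lambda},
$$

because $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. So $\gamma=e^{-\Lambda}$, and Lemma 2.2(c) applies.

(b) Lemma 2.2(c) gives $\Lambda/\log K\to\rho$. If $\Lambda'\le\log K$, the second term in (8) is at least $1/K$. Otherwise the first term is at least $(1-\rho-o(1))/K$. The choice $\Lambda'=\log K+\log\log K$ gives the matching upper bound.

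(c) Here $K\gamma\sim\inf_{x>0}\{x/(\Lambda+x)+e^{-x}\}$. If $x\le\log\Lambda-\log\log\Lambda$, the second term is at least $(\log\Lambda)/\Lambda$. Otherwise the first term is at least $(1-o(1))(\log\Lambda)/\Lambda$. The choice $x=\log\Lambda$ gives the matching upper bound, and $\Lambda=\log K$. ∎

## Appendix C. Proof for Section 4

**Proof of Corollary 4.1.** The endpoint $z=x_N$ has the same law under $\mathsf P$ and $\mathsf Q$. So $W$ is also the density of $\mathsf P(\cdot\mid z)$ with respect to $\mathsf Q(\cdot\mid z)$.

Draw $z$ from this common law, and then draw $\mathbf x,\mathbf y$ independently from $\mathsf P(\cdot\mid z)$. For bounded $\phi$, the Dirichlet forms of the ideal kernel $P$ with step size $\eta_h$ and of $\widehat P$ are

$$
\mathcal E_P(\phi)=\tfrac12\,\mathbb E\big(\phi(x_0)-\phi(y_0)\big)^2,\qquad
\mathcal E_{\widehat P}(\phi)=\tfrac12\,\mathbb E\,\frac{(\phi(x_0)-\phi(y_0))^2}{W(\mathbf x)\vee W(\mathbf y)} .
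$$

Split the first expectation according to whether $W(\mathbf x)\vee W(\mathbf y)\le s$. For $0\le\phi\le m$, Theorem 2.3 then gives

$$
\operatorname{Var}_p\phi\le s\bar\tau\,\mathcal E_{\widehat P}(\phi)+m^2\bar\tau\,\mathsf P(W>s).
\tag{16}
$$

Next, $\widehat P$ is positive semidefinite. Rejections contribute a nonnegative amount to $\langle\phi,\widehat P\phi\rangle_p$, and accepted moves contribute

$$
\mathbb E\int_0^\infty\Big(\int\phi(x_0)\,\mathbf 1\{W(\mathbf x)>u\}\,\mathsf Q(\mathrm d\mathbf x\mid z)\Big)^2\mathrm du\ge0 .
$$

It follows that $\operatorname{Var}_p(\widehat P\phi)\le\operatorname{Var}_p\phi-\mathcal E_{\widehat P}(\phi)$.

By reversibility, $\phi_n=\widehat P^n(\mathrm d\mu/\mathrm dp)$ is the density of $\mu\widehat P^n$ with respect to $p$, and $0\le\phi_n\le m$. By (16), the numbers $a_n=\operatorname{Var}_p\phi_n=\chi^2(\mu\widehat P^n\|p)$ satisfy

$$
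a_{n+1}\le\Big(1-\frac1{s\bar\tau}\Big)a_n+\frac{m^2}{s}\,\mathsf P(W>s),\qquad a_0\le m .
$$

Iterating proves the first claim.

For the second, $\mathbb E_{\mathsf P}[1/W]=1$ gives $\mathrm{KL}(\mathsf P\|\mathsf Q)=\mathbb E_{\mathsf P}[\log W-1+1/W]$. The function $u\mapsto\log u-1+1/u$ is nonnegative on $(0,\infty)$ and increasing on $[1,\infty)$, so Markov's inequality applies. ∎

## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Annals of Statistics*, 50(6).

Chen, H., Liu, S., and Yang, J. (2026). Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *Conference on Learning Theory*.

Hermon, J. and Salez, J. (2023). Modified log-Sobolev inequalities for strong-Rayleigh measures. *Annals of Applied Probability*, 33(2).

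Jerrum, M., Son, J.-B., Tetali, P., and Vigoda, E. (2004). Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Annals of Applied Probability*, 14(4).

Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.

Lee, Y. T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Conference on Learning Theory*.

Liu, J. S., Wong, W. H., and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81(1).

Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Annals of Applied Probability*, 12(2).

Oberdörster, S. (2026). Local geometric mixing via Dobrushin contraction with applications to diffusion path Monte Carlo and the proximal sampler. arXiv:2609.28338.

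Ordentlich, O. and Polyanskiy, Y. (2020). Strong data processing constant is achieved by binary inputs. arXiv:2010.01987.

Qin, Q. (2026). Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513.
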